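# Maximum Weight Subgraphs with Additive Monotone Properties: Complexity and Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every graph property defines a combinatorial optimization problem: find in an edge-weighted graph a heaviest subgraph having the property. We study this problem for nontrivial properties that are closed under subgraphs and disjoint unions, with no restriction on the number of forbidden subgraphs. We prove that it is NP-hard whenever the graphs with the property have unbounded average degree. If the property can be destroyed by adding a pendant edge, the problem is NP-hard except for simple $d$-matchings and triangle-free 2-matchings. If the property is closed under minors, we obtain a complete dichotomy. Matchings, 2-matchings, forests, pseudoforests with or without a bound on the cycle length, and triangular cacti are polynomial, and all other cases are NP-hard. For properties of these three kinds whose recognition is in NP, we conclude that prescribing the admissible numbers of edges does not change the complexity. This confirms, for these properties, a hypothesis of Stephan.

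## 1 Introduction, Basics, and Results

Fix a class of graphs and ask for a heaviest subgraph of a weighted graph that belongs to this class. Forests and matchings give easy problems of this kind, while planar graphs and bipartite graphs give hard ones. To be precise, all graphs in this paper are finite and simple. For a class $\mathcal H$, a graph $G=(V,E)$, and weights $w:E\to\mathbb Z$, we consider the problem
$$\Pi(\mathcal H):\qquad \max\{w(F): F\subseteq E,\ (V,F)\in\mathcal H\}.$$
Its *cardinality constrained version* $\Pi_N(\mathcal H)$ requires in addition that $|F|\in N$, where the set $N$ is part of the input. For $N=\{k\}$ we write $\Pi_k(\mathcal H)$.

Stephan [15] observed that several problems which become NP-hard under a cardinality constraint are already NP-hard under arbitrary weights. He put forward the hypothesis that the two have the same effect on complexity in many cases. Having found an artificial counterexample, he proposed to look for positive results under a homogeneity requirement, such as a property shared by all feasible solutions. A shared property alone is not enough, see Section 5. We therefore impose two closure conditions.

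Throughout Sections 1–4, a *property* is an isomorphism-closed class $\mathcal H$ that is

- *monotone*, that is, closed under taking subgraphs,
- *additive*, that is, closed under disjoint unions, and
- *nontrivial*, that is, it contains $K_2$ but not all graphs.

The following properties play a special role.

- $\mathcal D_d$, for $d\ge1$, consists of the graphs of maximum degree at most $d$.
- $\mathcal T$ consists of the triangle-free graphs in $\mathcal D_2$.
- $\mathcal P_L$, for $2\le L\le\infty$, consists of the graphs in which every component has at most one cycle and every cycle has length at most $L$. Thus $\mathcal P_2$ is the class of forests and $\mathcal P_\infty$ that of pseudoforests.
- $\mathcal C$ consists of the *triangular cacti*, the graphs in which every cycle is a triangle.

A node of a graph in $\mathcal H$ is *saturated* if attaching a new leaf to it gives a graph outside $\mathcal H$.

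**Theorem 1.1.** *If the graphs of a property $\mathcal H$ have unbounded average degree, then $\Pi(\mathcal H)$ is NP-hard.*

**Theorem 1.2.** *If some graph of a property $\mathcal H$ has a saturated node, then $\Pi(\mathcal H)$ is NP-hard, unless $\mathcal H=\mathcal T$ or $\mathcal H=\mathcal D_d$ for some $d$.*

**Theorem 1.3.** *If a property $\mathcal H$ is closed under minors, then $\Pi(\mathcal H)$ is NP-hard, unless $\mathcal H$ is $\mathcal D_1$, $\mathcal D_2$, $\mathcal C$, or $\mathcal P_L$ for some $L$.*

**Theorem 1.4.** *For fixed $d$ and $L$, the problems $\Pi_N(\mathcal D_d)$, $\Pi_N(\mathcal P_L)$, and $\Pi_N(\mathcal C)$ can be solved in polynomial time. Moreover, $\Pi_N(\mathcal T)$ reduces in polynomial time to $\Pi(\mathcal T)$.*

A polynomial algorithm for $\Pi(\mathcal T)$ is given in the recent preprint [16]. We do not use it.

**Corollary 1.5.** *Let $\mathcal H$ be a property that has unbounded average degree, or has a graph with a saturated node, or is closed under minors. If membership in $\mathcal H$ is in NP, then $\Pi(\mathcal H)$ and $\Pi_N(\mathcal H)$ are equivalent under polynomial time Turing reductions.*

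*Proof.* Clearly, $\Pi(\mathcal H)$ is a special case of $\Pi_N(\mathcal H)$. The latter can be solved in polynomial time with an NP oracle, so it reduces to $\Pi(\mathcal H)$ whenever $\Pi(\mathcal H)$ is NP-hard. By Theorems 1.1–1.3, the remaining cases are those of Theorem 1.4. $\square$

The assumption on membership holds automatically for minor-closed properties [13]. Note also that Theorem 1.2 applies as soon as one tree is excluded, and Theorem 1.1 as soon as all graphs of sufficiently large girth are admitted. One of the two is always the case for a finite list of connected forbidden subgraphs.

Theorems 1.1–1.3 also bear on an older question. Lewis and Yannakakis [11] showed that node deletion is NP-hard for every nontrivial hereditary class. Yannakakis [17] asked for general results on edge deletion, which is $\Pi(\mathcal H)$ with unit weights. Asano and Hirata [4] treated classes determined by 3-connected obstructions, and El-Mallah and Colbourn [7] several further classes such as cacti. The broadest result known to us is the following, which we will use.

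**Theorem 1.6** (Alon, Shapira, and Sudakov [2]). *If a monotone class $\mathcal H$ contains all bipartite graphs but not all graphs, then $\Pi(\mathcal H)$ is NP-hard, even for unit weights.*

Gishboliner, Levanzov, and Shapira [9] posed the classification of all monotone classes as a problem. The case of a single forbidden subgraph was settled by them and by Gishboliner and Honest [8]. Bentert et al. [5] settled the classes defined by a bound on the density of all subgraphs. These hardness results hold for unit weights and hence do not follow from ours. We admit weights, as Stephan's question requires, and in return can treat arbitrary families of obstructions. For instance, Theorem 1.6 needs members with quadratically many edges, whereas any superlinear number suffices in Theorem 1.1.

Section 2 provides a general reduction. In Section 3 we prove Theorems 1.1–1.3, and in Section 4 Theorem 1.4. Section 5 discusses the closure conditions and the properties that remain open.

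## 2 Gadgets for Subgraph Problems

Any feasible edge set can be *forced* into all optimal solutions by giving its edges a sufficiently large weight. The other edges are called *optional*. In our constructions, solutions are understood to contain the forced edges, and only optional edges count towards the weight.

We reduce from the stable set problem. For graphs with $n$ nodes and maximum degree 3, it is NP-hard to determine the stability number $\alpha$ up to an additive error of some constant times $n$. This follows from [1, 3] and $\alpha\ge n/4$. Following Poljak [12], replace every edge by a path with 11 edges. This raises $\alpha$ by 5 per edge and multiplies the number of nodes by at most 16. We call the resulting graphs *test graphs*. They have the following features.

- **(Q1)** There is an $\varepsilon>0$ such that it is NP-hard to determine $\alpha(Q)$ for test graphs $Q$ up to an additive error $\varepsilon|V(Q)|$.
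- **(Q2)** A proper edge coloring with colors $1,2,3$ is found by coloring first the edges at the original nodes and then the others greedily.
- **(Q3)** A subgraph with $\ell$ edges has cyclomatic number at most $\lfloor \ell/11\rfloor$. Indeed, deleting one edge from each complete subdividing path leaves a forest.

The edges of $Q$ are called *links*. For every color missing at a node we add a *private link* of this color, so that every node has exactly one link of each color.

A *gadget* is a graph with forced and weighted optional edges whose node set is partitioned into a *body* $B$ and three *clients* $Z_1,Z_2,Z_3$. No edge joins two different clients, all edges inside a client are forced, and all edges between $B$ and a client are optional. A *state* is a spanning subgraph that belongs to $\mathcal H$ and contains the forced edges. We often specify a state by its optional edges.

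**Lemma 2.1.** *Suppose that a gadget has states $I$ and $J$ such that*

*(a) $w(J)>w(I)\ge w(S)$ for every state $S\ne J$,*

*(b) $I$ has no edge between the body and a client, and*

*(c) for each $i$, sufficiently many copies of $J$, identified along $Z_i$, form a graph outside $\mathcal H$.*

*Then $\Pi(\mathcal H)$ is NP-hard.*

*Proof.* We first arrange that two copies suffice in (c). For $i=1,2,3$ in turn, let $s\ge1$ be the largest number of copies of $J$ that can be identified along $Z_i$ within $\mathcal H$. Attach $s-1$ such copies to $Z_i$, force their edges, and regard them as part of $Z_i$.

The enlarged $J$ is a state by the choice of $s$, and the enlarged $I$ is a state by (b) and additivity. Every new state restricts to an old one with the same optional edges, so (a) and (b) persist. Two copies of the new $J$, identified along the new $Z_i$, form $s+1$ copies of the old one and are infeasible. For the other clients, infeasible unions stay infeasible because $J$ has only grown.

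Now let $Q$ be a test graph. Take a copy of $Z_i$ for every link of color $i$. For every node of $Q$ take a copy of the body, and join it to the clients of its three links as in the gadget.

A solution induces a state at each node of $Q$, and the nodes with state $J$ form a stable set. Conversely, choose $J$ on a stable set and $I$ elsewhere. By (b), the result is a disjoint union of subgraphs of $I$ and $J$, so it is feasible. Hence the optimum is $|V(Q)|\,w(I)+\alpha(Q)(w(J)-w(I))$. $\square$

If $\mathcal H$ has bounded maximum degree, then (c) holds as soon as $J$ joins the body to each client.

**Lemma 2.2.** *Let $X\in\mathcal H$ and $e\in E(X)$. Let $Y_1,\dots,Y_m$ be further disjoint graphs, and let $p_i$ be an edge joining $Y_i$ to $X$. Suppose that $X+p_i+Y_i\notin\mathcal H$ for each $i$, while $X-e$ together with all $p_i$ and $Y_i$ belongs to $\mathcal H$. Then $\Pi(\mathcal H)$ is NP-hard in each of the following cases:*

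*(i) $m=3$ and $\mathcal H$ has bounded maximum degree;*

*(ii) $m=3t$, $K_{t,t}\notin\mathcal H$, and all $p_i$ have the same end in $X$.*

*Proof.* Give $e$ weight $2m-1$ and each $p_i$ weight 2, and force all other edges. The body is $X$, and each client consists of $m/3$ of the graphs $Y_i$. The states $I=\{e\}$ and $J=\{p_1,\dots,p_m\}$ satisfy (a) and (b). Condition (c) is clear in case (i). In case (ii), $t$ copies of $J$ identified along a client contain $K_{t,t}$. $\square$

Let $Y\in\mathcal H$ have a root $y$. We call $(Y,y)$ *attachable* if joining $y$ by an edge to any node of any disjoint graph of $\mathcal H$ gives a graph of $\mathcal H$. The *capacity* of $(Y,y)$ is the supremum of the number of disjoint copies of $Y$ whose roots can be joined to one new node within $\mathcal H$.

**Lemma 2.3.** *Let $K_{t,t}\notin\mathcal H$. If some rooted graph has infinite capacity but is not attachable, then $\Pi(\mathcal H)$ is NP-hard.*

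*Proof.* Suppose that $(Y,y)$ has infinite capacity and cannot be joined to the node $x$ of $X\in\mathcal H$. For a spanning subgraph $X'$ of $X$, let $a(X')$ be the supremum of the number of copies of $Y$ that can be joined to $x$ in $X'$. Then $a(X)=0$, while the edgeless subgraph has value $\infty$. So there are $X'$ and $e\in E(X')$ with $a(X')<\infty$ and $a(X'-e)=\infty$. Join $a(X')$ copies of $Y$ to $X'$ at $x$, and apply Lemma 2.2(ii) to this graph and $3t$ further copies. $\square$

## 3 Three Sources of Hardness

### 3.1 Dense Solutions

We know nothing about the structure of the dense members of $\mathcal H$, so we do not try to build an exact gadget. Instead, we let every node on one side of a dense bipartite graph run its own copy of the stable set problem. The errors are proportional to the number of nodes of this graph and the gain to its number of edges, so density makes the errors negligible.

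*Proof of Theorem 1.1.* By Theorem 1.6 we may assume that $K_{t,t}\notin\mathcal H$ for some $t$.

(1) *Hubs.* For a bipartite graph $X$ with sides $A$ and $Z$, let $X^j$ arise by adding $j$ new nodes, called *hubs*, each adjacent to all of $A$. Consider the ratio $|E(X)|/|V(X)|$ over all $X$ with $X^j\in\mathcal H$. For $j=0$ it is unbounded, since every graph has a bipartite subgraph with at least half of its edges. For $j\ge t$ it is bounded, since then $|A|<t$.

Fix the largest $j$ for which the ratio is unbounded. The hubs together with a node of $Z$ of large degree show that
$$K_{j+1,s}\in\mathcal H\quad\text{for all } s. \tag{1}$$

(2) *Twins.* A *pattern* is a bipartite graph $X$ as above with a partition $Z=Z_1\cup Z_2\cup Z_3$. For $x\in A$, let $m(x)$ be the smallest of its numbers of neighbors in $Z_1,Z_2,Z_3$, and set $\sigma(X):=\sum_{x\in A}m(x)$.

For $\kappa\in\mathbb Z_+^3$, let $X^{j,\kappa}$ arise from $X^j$ as follows. For each $x\in A$ and each $i$, add $\kappa_i$ new nodes, called *twins*, adjacent exactly to the neighbors of $x$ in $Z_i$. Call $\kappa$ *rich* if $\sigma(X)/|V(X)|$ is unbounded over the patterns with $X^{j,\kappa}\in\mathcal H$.

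The vector $\kappa=0$ is rich. To see this, partition $Z$ uniformly at random. If $x$ has degree $g$, then its degree into each part has mean $g/3$ and variance $2g/9$. Hence the expectation of $m(x)$ is at least $g/3-\sqrt{2g}\ge g/6-3$, and some partition has $\sigma(X)\ge|E(X)|/6-3|A|$.

If $\kappa_i\ge t$ for some $i$, then $X^{j,\kappa}\in\mathcal H$ implies $m(x)<t$ for all $x$, so $\kappa$ is not rich. We can therefore fix a componentwise maximal rich vector $\kappa$. Denote by $u_i$ the $i$th unit vector. By the maximality of $j$ and $\kappa$, there is a constant $D>0$ such that
$$|E(X')|\le D|V(X')|\quad\text{whenever }(X')^{j+1}\in\mathcal H, \tag{2}$$
$$\sigma(X')\le D|V(X')|\quad\text{whenever }(X')^{j,\kappa+u_i}\in\mathcal H\text{ for some }i. \tag{3}$$

Fix a pattern $X$ with $X^{j,\kappa}\in\mathcal H$ and $\sigma>7D\nu/\varepsilon$, where $\sigma:=\sigma(X)$, $\nu:=|V(X)|$, and $\varepsilon$ is taken from (Q1). After deleting edges, we may assume that every $x\in A$ has exactly $m(x)$ neighbors in each $Z_i$.

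(3) *The instance.* Let $Q$ be a test graph with $n$ nodes.

- For each link of color $i$, take a copy of $Z_i$ with its twins, and force the edges of the twins.
- For each node $q$, take a copy $A_q=\{x_q:x\in A\}$ of $A$ with $j$ hubs, and force the edges of the hubs.
- Join $A_q$ to the copies of $Z_1,Z_2,Z_3$ at the links of $q$ as in $X$. These *pattern edges* have weight 4.
- Add one more hub for $q$, joined to each $x_q$ by a *prize edge* of weight $11m(x)$.

Choose all pattern edges at the nodes of a maximum stable set and all prize edges at the other nodes. The result is a disjoint union of subgraphs of $X^{j,\kappa}$ and $K_{j+1,|A|}$. By (1) it is feasible, and its weight is $\sigma\,(11n+\alpha(Q))$.

(4) *The upper bound.* Let $F$ be any solution. For each $q$, consider the nodes of $A_q$ whose prize edge lies in $F$. They are adjacent to $j+1$ hubs, so by (2) they meet at most $D\nu$ pattern edges of $F$. Delete these pattern edges for all $q$. This costs at most $4nD\nu$.

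Call $x_q$ *open* if it now has more than $11m(x)/4$ of its $3m(x)$ pattern edges. An open node contributes at most $12m(x)$ to the weight, and any other node $x_q$ at most $11m(x)$.

Let $qq'$ be an edge of $Q$ of color $i$, and let $A'$ be the set of $x$ such that both $x_q$ and $x_{q'}$ are open. Define a pattern $X'\subseteq X$ with sides $A'$ and $Z$. An edge into $Z_i$ is kept if it is used at both $q$ and $q'$, and any other edge is kept if it is used at $q$. An open node misses fewer than $m(x)/4$ edges, so each $x\in A'$ keeps at least $m(x)/2$ neighbors in each part. Moreover, $F$ contains $(X')^{j,\kappa+u_i}$, with $x_{q'}$ serving as the additional twin of $x_q$. Thus (3) gives
$$\sum_{x\in A'}m(x)\le 2D\nu .$$

For fixed $x$, the number of open nodes $x_q$ is at most $\alpha(Q)$ plus the number of edges $qq'$ for which both $x_q$ and $x_{q'}$ are open. Since $Q$ has at most $3n/2$ edges, the sum of $m(x)$ over all open nodes $x_q$ is at most $\sigma\alpha(Q)+3nD\nu$. Altogether, the optimum OPT satisfies
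$$\alpha(Q)\le \frac{\mathrm{OPT}}{\sigma}-11n\le\alpha(Q)+\frac{7D\nu}{\sigma}\,n<\alpha(Q)+\varepsilon n .$$
The theorem follows from (Q1). $\square$

### 3.2 Saturated Nodes

A single saturated node already implies hardness or a degree bound. Under a degree bound, single leaves can serve as clients.

*Proof of Theorem 1.2.* Again we may assume that $K_{t,t}\notin\mathcal H$ for some $t$. By hypothesis, $K_1$ is not attachable. By Lemma 2.3 we may assume that its capacity $d$ is finite, which means that $K_{1,d}\in\mathcal H\subseteq\mathcal D_d$. Let $\mathcal U:=\mathcal D_d$ if $\mathcal H$ contains the triangle, and otherwise let $\mathcal U$ consist of the triangle-free graphs in $\mathcal D_d$. Then $\mathcal H\subseteq\mathcal U$.

Suppose first that $\mathcal H\ne\mathcal U$. Call an edge *inner* if both of its ends have degree at least 2. Choose $H\in\mathcal U\setminus\mathcal H$ with as few edges on cycles as possible and, subject to this, with as few inner edges as possible. By additivity we may take $H$ connected. It is not a star, so the graph $H_0$ obtained by deleting its leaves has an edge.

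(1) Let $H_0\in\mathcal H$. Add leaves at nodes of $H_0$ as long as this is possible within $\mathcal H$, and call the result $X$. All nodes of $H_0$ are saturated in $X$. One of them, say $z$, has degree less than $d$, for otherwise $X$ would contain $H$.

Let $e=xy$ be an edge of $H_0$. Add to $X-e$ one new leaf at each of $x$, $y$, and $z$, where $z$ may coincide with $x$ or $y$. The resulting graph is in $\mathcal U$. It has no more edges on cycles than $H$ and has fewer inner edges, so it is in $\mathcal H$. Thus Lemma 2.2(i) applies.

(2) Let $H_0\notin\mathcal H$. By the choice of $H$, the graph $H_0$ has minimum degree at least 2. By the definition of $\mathcal U$, it is not a triangle. Hence it has two disjoint edges $e=ab$ and $f=cc'$, each lying on a cycle. Indeed, either $H_0$ has a cycle of length at least 4, or it has two triangles as end blocks.

Force $H_0-e-f$. Attach forced leaves to $a,b,c$ so that these nodes have degree $d$ when $e$ and $f$ are present. Take a new node $u$ with $d-1$ forced leaves and an optional edge $g=cu$. Finally, join $a,b,u$ by optional edges $p_a,p_b,p_u$ to three new nodes, which are the clients. No state contains any of the pairs
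$$\{p_a,e\},\quad\{p_b,e\},\quad\{e,f\},\quad\{f,g\},\quad\{g,p_u\}.$$

Give $e,f,g$ the weights $6,5,4$, and give $p_a,p_b,p_u$ weight 2. The graphs $I=\{e,g\}$ and $J=\{f,p_a,p_b,p_u\}$ are in $\mathcal U$ and have fewer edges on cycles than $H$, so they are states. Their weights are 10 and 11, and every other state has weight at most 9. Thus Lemma 2.1 applies.

(3) It remains to consider $\mathcal H=\mathcal U$. Apart from the stated exceptions, $\mathcal H$ then consists of the triangle-free graphs in $\mathcal D_d$ with $d\ge3$.

Take nodes $a,b,c,c'$, force $bc$ and $bc'$, and attach $d-2$ forced leaves to each of $a,c,c'$. Give $ab$ weight 4, and give $ac$ and $ac'$ weight 3. Join $a,c,c'$ to three single-node clients by edges of weight 1. Let $J$ consist of $ab$ and the three client edges, and let $I=\{ac,ac'\}$. Their weights are 7 and 6.

No edge can be added to $I$. A state with exactly one of $ac,ac'$ misses $ab$ and one client edge, so it has weight at most 5. A state with neither of them is contained in $J$. Again Lemma 2.1 applies. $\square$

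### 3.3 Excluded Minors

In the three lemmas of this subsection, $\mathcal H$ is a minor-closed property without saturated nodes. A connected graph is called *attachable* if it belongs to $\mathcal H$ and is attachable for every choice of the root. The following facts are immediate:

- $K_1$ is attachable;
- connected minors of attachable graphs are attachable;
- two disjoint attachable graphs joined by an edge form an attachable graph.

In particular, if the triangle is attachable, then so is every connected triangular cactus. The classification depends on the behavior of the cycles $C_3$ and $C_4$, for which the choice of the root is irrelevant.

**Lemma 3.1.** *If $C_m$, where $m\in\{3,4\}$, has finite capacity $c\ge2$, then $\Pi(\mathcal H)$ is NP-hard.*

*Proof.* Take a cycle $X$ of length $m$ with optional edges. Join each of its nodes by $c$ edges, called *ports*, to $c$ private forced copies of $C_m$. By contraction, a connected subgraph of $X$ carries at most $c$ ports in any graph of $\mathcal H$.

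Force an inclusionwise maximal set of ports that can be used together with all of $X$, and let $a\le c$ be its size. We have $a\ge1$, because two copies of $C_m$ joined by an edge are a minor of two copies joined to a common node. Give the remaining $P:=cm-a\ge4$ ports weight $3m$, and give the edges of $X$ weight $3P-1$. The clients are the cycles behind three of the optional ports.

The state $J$ consisting of all ports has weight $3mP$. The state $I=E(X)$ has weight $3mP-m$ and is the only state containing $E(X)$. A proper subset of $J$ has weight at most $3mP-3m$. A state with $s$ edges of $X$, where $0<s<m$, splits $X$ into $m-s$ paths. It therefore has at most $P-cs$ optional ports, and its weight is at most
$$s(3P-1)+3m(P-cs)=3mP-s(3a+1)\le 3mP-m .$$

Finally, identify $c+1$ copies of $J$ along a client. The root of this client then has $c+1$ neighbors in the copies of $X$, and each of them carries a second port. Contracting this star contradicts the capacity $c$. So Lemma 2.1 applies. $\square$

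**Lemma 3.2.** *If $C_3$ is attachable and $C_4$ has capacity 1, then $\Pi(\mathcal H)$ is NP-hard.*

*Proof.* Call a cycle *long* if its length is at least 4. Since $C_4$ has capacity 1, no connected graph in $\mathcal H$ has two long cycles at distance at least 2.

An *anchor* is a forced $C_4$ with a forced pendant path $y\,y_1y_2y_3$, where $y$ lies on the cycle. A *port at $x$* consists of two optional edges $xy_2,xy_3$, each of weight 3, to a private anchor. We note three facts.

- A component of a state meets at most one anchor. If it meets one, then it has no long cycle outside the anchors.
- A connected triangular cactus joined by an edge to a $C_4$ belongs to $\mathcal H$.
- If $J$ contains both edges of a port, then its anchor satisfies condition (c) of Lemma 2.1, since two copies of $J$ produce a long cycle through $y_2$ and $y_3$.

In both gadgets below, the clients are the anchors of the three ports. An *ear* on an edge is a new node adjacent to both ends of the edge. The *gem* is a triangle with ears on two different edges.

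(1) Suppose that the gem belongs to $\mathcal H$. Force a triangle $abb'$, and add ears $x$ on $ab$ and $x'$ on $ab'$ whose four edges have weight 4. Put ports at $a,x,x'$. The state $J$ of all port edges has weight 18, and the state $I$ of all ear edges has weight 16.

Suppose that a state uses a port edge at $a$. Then each of $x,x'$ has either one ear edge and no port edge, or no ear edge. Such a state equals $J$ or has weight at most 16.

Suppose that it uses no port edge at $a$. Then each of $x,x'$ contributes at most 8, unless one of them has both an ear edge and a port edge. In that case this node contributes at most $4+6$ and the other at most 6. So Lemma 2.1 applies.

(2) Suppose that the gem is not in $\mathcal H$. By contraction, no cycle with ears on two different edges is in $\mathcal H$. Let $X$ be $C_5$ with one ear if this graph belongs to $\mathcal H$. Otherwise, let $X$ be the longer of $C_4,C_5$ that belongs to $\mathcal H$.

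Choose four edges $e,f_1,f_2,f_3$ of the cycle of $X$ that carry no ear. Adding an ear on any $f_i$ leads out of $\mathcal H$; for $X=C_4$, this is because it would create a $C_5$. On the other hand, $X-e$ with ears on all three $f_i$ is a connected triangular cactus.

Force $X-e$ and give $e$ weight 25. Add an anchor to the body, and join its node $y_3$ to $X$ by an edge $e'$ of weight 18. Add an ear $x_i$ on each $f_i$ with edges of weight 4, and put a port at each $x_i$. Let $J$ consist of $e$ and all port edges, and let $I$ consist of $e'$ and the six new ear edges. Their weights are 43 and 42.

No state contains both $e$ and $e'$. In a state with $e$, each $x_i$ has either one ear edge and no port edge, or no ear edge. So this state equals $J$ or has weight at most 41. In a state with $e'$, each $x_i$ contributes at most 8, for a total of at most 42. A state with neither edge has weight at most $3\cdot14=42$. So Lemma 2.1 applies. $\square$

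The last lemma does not use Lemma 2.1. Its reduction has solutions with a large component, and we control that component by a minor argument.

**Lemma 3.3.** *$\Pi(\mathcal H)$ is NP-hard in each of the following cases:*

*(i) $C_3$ is not attachable and has capacity 1, and some connected graph in $\mathcal H$ has more than one cycle;*

*(ii) $C_4$ is attachable.*

*Proof.* Let $K$ be a connected graph that is not attachable and has as few edges as possible. It exists since $\mathcal H$ is nontrivial. It has an edge but no bridge, and in case (i) it is the triangle. There are a node $u$ of $K$ and a connected graph $W\in\mathcal H$ with a node $r$ such that
$$W+ru+K\notin\mathcal H. \tag{4}$$
(If $K\notin\mathcal H$, take $W=K_1$.) Let $uv$ be an edge of $K$. Then $R:=K-uv$ is connected and attachable. An *insulated edge* between two nodes $a,b$ consists of a new copy of $R$ and the edges $au,vb$, all of them forced.

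In case (i), $\mathcal H$ contains, as a minor, a graph $X$ formed by two triangles that share an edge or a node. It has $m\in\{4,5\}$ nodes and $m+1$ edges, and we set $\gamma:=6-m$. In case (ii), let $X:=C_4$, $m:=3$, and $\gamma:=3$. In both cases $\gamma=6|E(X)|-7m>0$.

Let $Q$ be a test graph. Add private links until every node has $m$ links, and let $\Lambda$ be the total number of links. The instance is built as follows.

- Force $W$ and an edge from $r$ to a new node $h$.
- Represent each link by an insulated edge between two new nodes, its *ends*. Assign a different end to each node of $Q$ incident with the link.
- For each link, join one end by a *default edge* of weight 7 to a new node, and join this node to $h$ by an insulated edge.
- For each node $q$ of $Q$, take a copy $X_q$ of $X$ with edges of weight 6. Identify $m$ of its nodes with the ends assigned to $q$. In case (ii), join the fourth node to $h$ by an insulated edge.

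We claim that the optimum is $7\Lambda+\gamma\alpha(Q)$.

Given a stable set $S$, choose all edges of $X_q$ for $q\in S$, and the default edges of all links not incident with $S$. The component containing $W$ consists of $W$, the edge $rh$, and an attachable graph. Other components occur only in case (i), and they are copies of $X$ with pendant paths. This solution is feasible and has weight $7\Lambda+\gamma|S|$.

Conversely, let $F$ be a solution, and call $X_q$ *complete* if all its edges are in $F$. Let $F_0$ be the component of $F$ that contains $W$. No cycle of $F_0$ passes through an insulated edge from $a$ to $b$. Otherwise, $F_0$ would stay connected after the removal of $W$ and this copy of $R$, and contracting the remainder into $u$ would contradict (4).

In case (ii), it follows that the complete copies belong to a stable set of $Q$. In case (i), we have $K=C_3$, so (4) shows that $F_0$ has no cycle outside $W$. Moreover, no component contains cycles from two different copies $X_q$, since they would have distance at least 2 and $C_3$ has capacity 1. So here, too, the complete copies belong to a stable set.

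Now delete $W$ and regard every insulated edge as a plain edge. The forced edges then form a star at $h$ and the disjoint links. Consider a component with $\ell$ links and cyclomatic number $\mu$, and call its weight minus $7\ell$ its *excess*. It suffices to show that the excess is at most $\gamma$ times the number of complete copies in the component.

The component of $h$ has $\ell+\mu$ optional edges. In case (i) we have $\mu=0$, so its excess is at most 0. In case (ii), its cycles are exactly the complete copies. Its weight is then at most $24\mu+7(\ell-3\mu)$, and its excess is at most $3\mu$.

Any other component has $\ell-1+\mu$ optional edges, all of weight 6. Let $\mu_0$ be the sum of the cyclomatic numbers of its intersections with the copies $X_q$. Contracting the edges of these intersections leaves cyclomatic number $\mu-\mu_0$. Next, identify the nodes that belong to the same $q$ and drop the private links. This does not lower the cyclomatic number, and it yields a subgraph of $Q$. By (Q3), the excess is therefore at most
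$$6(\mu_0-1)+6\lfloor\ell/11\rfloor-\ell .$$
This is nonpositive if $\mu_0\le1$. In case (ii) we always have $\mu_0=0$, since the fourth nodes lie in the component of $h$. In case (i), the only other possibility is that $\mu_0=2$ and the component contains a complete copy. Then $\ell\ge m$. Since $m\le5$, we get $6\lfloor\ell/11\rfloor-\ell\le-m$, and the excess is at most $6-m=\gamma$. $\square$

*Proof of Theorem 1.3.* Suppose that $\Pi(\mathcal H)$ is not NP-hard. If there is a saturated node, Theorem 1.2 applies, and among its exceptions only $\mathcal D_1$ and $\mathcal D_2$ are minor-closed. So assume that there is none. As $\mathcal H$ is minor-closed and nontrivial, it excludes some $K_{t,t}$. By Lemmas 2.3 and 3.1, each of $C_3,C_4$ that belongs to $\mathcal H$ is attachable or has capacity 1.

If $C_3\notin\mathcal H$, then $\mathcal H=\mathcal P_2$.

Let $C_3\in\mathcal H$ be not attachable. By Lemma 3.3(i), every connected member of $\mathcal H$ has at most one cycle. Let $L$ be the supremum of the lengths of the cycles in $\mathcal H$. Since cycles can be contracted and leaves can be added, $\mathcal H=\mathcal P_L$.

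Finally, let $C_3$ be attachable, so that $\mathcal C\subseteq\mathcal H$. By Lemmas 3.2 and 3.3(ii), $C_4\notin\mathcal H$. Hence $\mathcal H=\mathcal C$. $\square$

## 4 Cardinality Constraints in the Exceptional Cases

The exceptional properties are not all matroids, and each type needs its own argument. For degree bounds we adapt the dummy node construction that Stephan [15] describes for matchings. The link between triangular cacti and matroid parity goes back to Lovász and was used in [6]. We combine it with the algorithm of Iwata and Kobayashi [10]. Given weighted pairs of vectors over a finite field, that algorithm finds a minimum weight union of pairs forming a basis, or shows that none exists, with polynomially many arithmetic operations.

*Proof of Theorem 1.4.* It suffices to treat a single cardinality $k$.

(1) *The properties $\mathcal D_d$ and $\mathcal T$*, where $d=2$ for $\mathcal T$. We may assume that $2k\le d|V|$. Add $d|V|-2k$ new nodes, each with $d-1$ forced leaves and with optional edges to all of $V$. Each new node can use at most one optional edge, so it lies on no cycle.

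A feasible set $F\subseteq E$ extends to a solution in which every new node uses an optional edge if and only if $|F|\le k$. Choose weights that maximize first the number of new edges, then $|F|$, and then $w(F)$. This reduces $\Pi_k$ to $\Pi$. Finally, $\Pi(\mathcal D_d)$ is a simple $b$-matching problem and hence polynomial [14].

(2) *The properties $\mathcal P_L$.* For $L=\infty$, the feasible sets are the independent sets of the bicircular matroid, and the greedy algorithm applies. Let $L<\infty$. Let $I$ be optimal for cardinality $k$, and suppose that cardinality $k+1$ is feasible.

We claim that an optimal solution for $k+1$ arises from $I$ in one of two ways: by adding an edge, or by replacing one tree component by a connected graph with one cycle on the same nodes. The best replacement is found by enumerating the cycles of length at most $L$ and computing a maximum spanning tree after contracting the cycle. So the claim yields a polynomial algorithm.

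Let $J$ be optimal for $k+1$ with as few cycles as possible. If some $e\in J$ leaves a tree component of $I$, then $I+e$ and $J-e$ are feasible, and hence $I+e$ is optimal.

Otherwise, the node set of every tree component of $I$ is a union of components of $J$. On the remaining nodes, $I$ has as many edges as nodes, and $J$ has at most as many. Hence some tree component, with node set $U$, satisfies $|J[U]|=|U|$. Exchanging $I[U]$ and $J[U]$ gives feasible sets of cardinalities $k+1$ and $k$ with the same total weight, so both are optimal.

It remains to show that $J[U]$ is connected. Suppose that $U$ splits into nonempty sets $U_1,U_2$ with no edge of $J$ between them. Every component of $J[U]$ has a cycle, so $|J[U_1]|=|U_1|$. Root the tree $I[U]$ in $U_2$, and let $A$ consist of the $|U_1|$ edges that join the nodes of $U_1$ to their parents. Set
$$I':=(I\setminus A)\cup J[U_1],\qquad J':=(J\setminus J[U_1])\cup A .$$
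In $J'$, the nodes of $U_1$ form trees hanging from $U_2$. In $I'$, the nodes of $U_2$ form trees hanging from $U_1$, together with one tree containing the root. So both sets are feasible. Their cardinalities and their total weight are those of $I$ and $J$. Thus $J'$ is optimal and has fewer cycles than $J$, a contradiction.

(3) *The property $\mathcal C$.* A spanning triangular cactus with $s$ bridges, $\tau$ triangles, and $\rho$ components has $s+3\tau$ edges and satisfies $|V|=s+2\tau+\rho$. We enumerate all triples $(s,\tau,\rho)$ that satisfy this equation and $s+3\tau=k$.

Let $\mathbb F$ be a prime field of polynomial size with more than $|V|+|E|$ elements. Choose Vandermonde vectors $v_e\in\mathbb F^s$ for $e\in E$, any $s$ of which are independent. Likewise, choose $v_a\in\mathbb F^\rho$ for $a\in V$. Let $u_a$ be the unit vectors of $\mathbb F^V$. In $\mathbb F^V\oplus\mathbb F^s\oplus\mathbb F^\rho$ we form the following pairs:

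- $\{u_a-u_b,\ u_b-u_c\}$ for each triangle $abc$, with weight $w(ab)+w(bc)+w(ac)$;
- $\{u_a-u_b,\ v_{ab}\}$ for each edge $ab$, with weight $w(ab)$;
- $\{u_a,\ v_a\}$ for each node $a$, with weight 0.

A union of pairs is a basis if and only if it uses exactly $s$ edges and $\rho$ nodes, and the chosen edges and paths $abc$ are edge-disjoint and form a spanning forest with exactly one chosen node in each component. Closing these paths to triangles gives precisely the triangular cacti with parameters $(s,\tau,\rho)$, and it preserves the weight. The algorithm of [10], applied to the negated weights, completes the proof. $\square$

## 5 Extensions

Two examples show the role of our closure conditions.

*Example A: Cones.* Call an edge set feasible if one node is adjacent to all other nodes that the set covers. For a fixed apex $r$, we have to choose a set $S$ of neighbors of $r$ maximizing
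$$\sum_{v\in S}w(rv)+\sum_{e\in E(S)}\max\{w(e),0\}.$$
This is the classical selection problem, which is solved by a minimum cut computation. So the problem is polynomial for arbitrary weights.

Now take a graph $G$ with zero weights, and join a new node $r$ to all its nodes by edges of weight $-1$. Make $r$ the apex by giving it two leaves with edges of very large weight. A solution with $2+q+\binom q2$ edges that includes both leaves needs at least $q$ edges of weight $-1$. Exactly $q$ suffice if and only if $G$ has a clique of size $q$. So the cardinality constrained version is NP-hard, although all feasible solutions share a natural property.

*Example B: Two windmills.* A windmill is a union of triangles that share one node, its center, and are otherwise disjoint. Let $\mathcal W$ consist of the subgraphs of disjoint unions of two windmills and a matching. This class is minor-closed but not additive. Once the centers $a,b$ are fixed, $\Pi(\mathcal W)$ is a weighted matching problem, because each matching edge and each unmatched node independently chooses one center. So $\Pi(\mathcal W)$ is polynomial.

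Now take a weighted graph with some red edges. Replace each red edge by a path of length 3 whose first edge carries the weight, and let $n$ be the resulting number of nodes. Join $a$ to the old nodes and $b$ to the new nodes by edges of weight 0. Give each of $a,b$ three leaves with edges of very large weight, which makes them the centers.

A perfect matching that corresponds to $\rho$ red edges can be combined with up to $n-2\rho$ of the joining edges, and no more. Add a large constant to the weights of the subdivided graph and put $k=6+3n/2-2\rho$. Then $\Pi_k(\mathcal W)$ finds a heaviest perfect matching with at most $\rho$ red edges, if one exists. A further bonus on red edges turns "at most" into "exactly". Hence Corollary 1.5 without additivity would give a polynomial algorithm for weighted exact matching with binary encoded weights. To our knowledge, none is known.

Our classification does not cover all additive monotone properties. Those that remain have linearly many edges, have no saturated nodes, and are not minor-closed. They include tractable cases, such as the graphs of bounded arboricity, and hard ones, such as most density bounds [5]. We do not know whether Corollary 1.5 holds for all of them. In every tractable case known to us, the supremum of $|E|/|V|$ is a multiple of $1/2$. Theorem 1.1 shows that it must be finite unless P = NP, and it would be interesting to decide whether half-integrality is necessary as well.
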